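\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\Fib}{\mathrm{Fib}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathcal{U}}

\begin{document}

\title{A Majority Law for Information Markets with Regular Demand and a Common Concave Network Externality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the information market of Luo, Gao, and Huang, a database's information improves as more devices subscribe to it. We determine which market structures can last. We allow any number of databases and any distinct positive prices. All databases have the same strictly increasing, concave, continuously differentiable quality curve, and devices differ only in their valuation of quality, which has a continuous positive density on $(0,1)$. We prove that the subscription dynamics always converge, and we characterize exactly the market shares that are stable for some curve and some prices. If valuations are regular, then from almost every initial state the market ends either with no subscribers or with one database serving more than $52\%$ of them, however weak the externality is. The best constant is about $0.526$. For uniform valuations it is $(\sqrt5-1)/2$. Under regularity and a common cost, we also show that whenever two or more databases coexist stably at prices covering that cost, the leader is larger and cheaper than a profit-maximizing monopolist serving the devices that do not sense the spectrum themselves. Finally, with uniform valuations, zero cost, and no sensing, every stable price equilibrium with subscribers attains at least $16/27$ of the optimal welfare, and this is tight.
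\end{abstract}

\section{Introduction}

\subsection{Motivations}

A geo-location database tells white space devices (WSDs) which TV channels they may use. It can also sell them an estimate of the interference on each channel. The database knows the channel choices of its own subscribers, so its estimate improves with its market share. Luo, Gao, and Huang \cite{LGH} built an oligopoly model around this positive externality. The same feedback is present in any service that learns from its users.

A regulator who certifies several databases wants to know how many will survive, how they will divide the market, and whether WSDs will be better off than under monopoly. In \cite{LGH}, the market equilibria are described by a system of equations, prices are computed from a game in which databases choose market shares, and the effect of competition is explored by simulation. That paper observes that some equilibria are unstable, but does not identify the stable ones in an oligopoly.

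One might expect the answer to depend on the strength of the externality. If additional data are worth little and their returns diminish quickly, several databases of similar size would seem able to coexist. We show that they cannot. A weak externality gives a weak feedback from shares to quality. It also makes the databases close substitutes, so that WSDs react strongly to small changes in quality. The two effects cancel, and what remains is a restriction on market shares that involves neither the quality curve nor the prices.

\subsection{Contributions}

We study the model of \cite{LGH} with a common strictly increasing concave quality curve, distinct positive prices, and a general valuation distribution (Assumptions \ref{as:g}--\ref{as:p}). We ask two questions.
\begin{itemize}
\item \emph{Which divisions of the market can persist?}
\item \emph{What does the survival of a rival imply about prices and welfare?}
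\end{itemize}

The main technical difficulty is that the dynamics are neither smooth nor invertible. Databases leave the market, the cheapest one may return, and equilibria need not be isolated. Our results are as follows.

\begin{itemize}
\item \emph{Convergence and Selection.} Every trajectory converges. Every stable equilibrium, and the limit from almost every initial state, satisfies an explicit separation condition (Theorem \ref{th:conv}).

\item \emph{Market Structure.} A second-order difference inequality characterizes the shares that are stable for some quality curve and some prices (Theorem \ref{th:char}). For regular valuations, it forces each database to be larger than all smaller ones together. We find the sharp bound on the leader's fraction of subscribers for every number of survivors, both for regular and for uniform valuations (Theorem \ref{th:major}). The bounds persist at asymptotically stable equilibria when data are pooled for any fraction of the time less than one (Proposition \ref{pr:share}).

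\item \emph{Competition versus Monopoly.} For regular valuations and prices covering a common cost, stable coexistence implies that the leader is larger, better, and cheaper than a monopolist serving the non-sensing WSDs (Theorem \ref{th:mono}). No assumption is made on how the prices were chosen, so the result also covers collusion and the realized prices of mixed strategies.

\item \emph{Price Competition.} For uniform valuations and a common cost, a single database maximizes aggregate profit. If also sensing is too costly to be used, no Nash equilibrium of the market share game with several active databases is stable (Proposition \ref{pr:mscg}). If in addition the cost is zero, stable price equilibria with subscribers have a tight efficiency bound of $16/27$ (Theorem \ref{th:poa}). We do not prove that a pure price equilibrium always exists.
\end{itemize}

Section \ref{sec:rel} discusses earlier work and Section \ref{sec:model} gives the model. Sections \ref{sec:mono} and \ref{sec:olig} treat monopoly and oligopoly. Section \ref{sec:num} evaluates the bounds and Section \ref{sec:con} concludes. The proofs are in the Appendix.

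\section{Related Work}\label{sec:rel}

Luo \emph{et al.} combined the information market with spectrum leasing in \cite{HySIM,Integrated}, for a single database. Convergence of the oligopoly dynamics is stated in \cite[Proposition 5]{LGH}. The argument there takes each share to move monotonically, which can fail.\footnote{In the notation of Section \ref{sec:model}, take uniform valuations, $g(\eta)=\eta$, $c\ge S$, prices $(0.001,0.051)$, and initial shares $(0.1,0.3)$. The first share rises to $0.24$ and then falls below $0.1$.} Ren \emph{et al.} \cite{Ren} proved convergence of similar dynamics for one or two providers under congestion, when quality varies slowly enough with the share.

Competition among incompatible networks goes back to Katz and Shapiro \cite{KS}. Bental and Spiegel \cite{BS} identified quality with network size and showed that the largest network is the most expensive. Ambrus and Argenziano \cite{AA} and Gabszewicz and Wauthy \cite{GW} showed that heterogeneous valuations allow two asymmetric platforms to coexist. Shaked and Sutton \cite{SS} bounded the number of surviving firms in a price equilibrium with given qualities. Data-driven quality is studied in duopoly models in \cite{PS,HW,JJH}.

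The closest work is by Economides and Flyer \cite{EF}. They studied quantity competition with uniform valuations and an affine externality. When the externality is strong, they found very unequal sales and a total surplus that is highest under monopoly. The inequality in our results has a different source, namely stability. It holds at all distinct positive prices and for arbitrarily weak externalities. Stability also reverses their welfare ranking. We know of no earlier bound on concentration that is uniform over prices, quality curves, and the number of firms.

Our analysis of the dynamics adapts known ideas. The Lyapunov function is that of the concave-convex procedure \cite{YR}, applied to a potential game \cite{Sandholm}. The alternating order for tridiagonal systems is used by Smillie \cite{Smillie}. The fact that unordered sets are null is central to the work of Hirsch \cite{Hirsch}. Convergence near a curve of equilibria follows the ideas of Hale and Raugel \cite{HR} and the finite-length argument of \L{}ojasiewicz (see \cite{AMA}). General theorems on avoiding unstable points, such as \cite{Lee}, require a smooth map with nonsingular derivative. They do not cover exit and re-entry, so we give a direct proof.

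\section{System Model}\label{sec:model}

\subsection{Databases and White Space Devices}

There are $M$ databases and a unit mass of WSDs. Database $m$ has price $\pi_m$, market share $\eta_m$, and profit $(\pi_m-\kappa)\eta_m$, where $\kappa\ge0$ is a common cost per subscriber. A WSD can use the free basic service, sense the channels itself at cost $c$, or subscribe to one database. We measure utility relative to the basic service. A WSD with valuation $\theta\in[0,1]$ obtains
\begin{equation}\label{eq:payoff}
0\ \ \text{(basic)},\qquad \theta S-c\ \ \text{(sensing)},\qquad \theta g(\eta_m)-\pi_m\ \ \text{(database $m$)}.
\end{equation}
If $c\ge S$, sensing is never used. Welfare is the sum of the WSDs' payoffs and the databases' profits.

\subsection{Positive Network Externality and Demand}

The following assumptions hold throughout.

\begin{assumption}\label{as:g}
The quality curve $g:[0,1]\to[0,S)$ is continuous, strictly increasing, concave, and continuously differentiable on $(0,1)$.
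\end{assumption}

\begin{assumption}\label{as:F}
The distribution $F$ of $\theta$ has a density $f$ that is continuous and positive on $(0,1)$.
\end{assumption}

\begin{assumption}\label{as:p}
The sensing cost is positive, and the prices are positive and pairwise distinct.
\end{assumption}

The analysis in \cite{LGH} uses strictly ordered prices and uniform valuations. Its simulations use a common curve of the form $\alpha+(\beta-\alpha)\eta^\gamma$ with $0<\gamma\le1$.

Let $\Theta=F^{-1}$, and define
\[
h(x)=\Theta(x)f(\Theta(x)),\qquad 0<x<1 .
\]
Uniform valuations give $h(x)=x$. We call $F$ \emph{regular} if the revenue curve $R(u)=u\,\Theta(1-u)$ is concave on $[0,1]$. This is Myerson's condition \cite{Myerson}, and it holds for every log-concave density.

\subsection{Two-Stage Interaction Model}

In Stage I, the databases set prices. In Stage II, time is slotted, and all WSDs best respond to the shares of the previous slot. Let $T_m(\eta)$ be the mass of WSDs for which database $m$ is best in \eqref{eq:payoff}. The dynamics are
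\[
\eta^{t+1}=T(\eta^t)\qquad\text{on}\qquad \mathcal X=\Big\{\eta\in\R_+^M:\ \sum_m\eta_m\le1\Big\}.
\]
Any two options tie for at most one valuation, so $T$ is well defined and continuous.

\begin{definition}
A \emph{market equilibrium} is a fixed point of $T$. It is \emph{stable} if each of its neighborhoods contains all trajectories that start sufficiently close to it. It is \emph{asymptotically stable} if, in addition, all trajectories that start sufficiently close converge to it.
\end{definition}

A database is \emph{active} if its share is positive. At an equilibrium with $k\geq1$ active databases, we label them $1,\dots,k$ in increasing order of price. A more expensive active database must have higher quality, so $\eta_1<\dots<\eta_k$. We call database $k$ the \emph{leader}. Put $q_0=\pi_0=0$, and for $1\le m\le k$ put
\[
q_m=g(\eta_m),\qquad a_m=g'(\eta_m)>0,\qquad \Delta_m=q_m-q_{m-1}.
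\]
Database $m$ serves the valuations in $[\theta_m,\theta_{m+1}]$, where
\begin{equation}\label{eq:thr}
\theta_m=\frac{\pi_m-\pi_{m-1}}{\Delta_m}\quad(1\le m\le k),\qquad
\theta_{k+1}=\min\Big\{1,\frac{c-\pi_k}{S-q_k}\Big\}.
\end{equation}
We call $x_m=F(\theta_m)$ the \emph{boundaries} and write $h_m=h(x_m)$. Then $0<x_1<\dots<x_{k+1}\le1$, and
\begin{equation}\label{eq:inv}
\eta_m=x_{m+1}-x_m,\qquad \pi_m=\sum_{j\le m}\theta_j\Delta_j\le\theta_mq_m .
\end{equation}
The basic service has share $x_1$, and sensing has share $1-x_{k+1}$.

\section{Monopoly Information Market}\label{sec:mono}

We first set up the benchmark. Fix $\bar x\in(0,1]$, and let the WSDs with $F(\theta)\le\bar x$ choose between the basic service and a single database. The price and revenue at share $s\in[0,\bar x]$ are
\[
P(s)=\Theta(\bar x-s)\,g(s),\qquad \Pi(s)=sP(s).
\]
A \emph{monopoly share} $s^*$ is a maximizer of $\Pi(s)-\kappa s$, and $P(s^*)$ is the corresponding \emph{monopoly price}. When $c\ge S$ and $\bar x=1$, this is the model of Section \ref{sec:model} with one database that picks its most profitable equilibrium.

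\begin{lemma}\label{le:mono}
If $F$ is regular, then $\log\Pi$ is strictly concave on $(0,\bar x)$, and
\begin{equation}\label{eq:mr}
\frac{\Pi'(s)}{\Pi(s)}=\frac1s+\frac{g'(s)}{g(s)}-\frac1{h(\bar x-s)} .
\end{equation}
\end{lemma}

In particular, $s^*$ is unique when $F$ is regular and $\kappa=0$.

\section{Oligopoly Information Market}\label{sec:olig}

\subsection{Stage II: Market Dynamics}

Suppose a small mass of WSDs moves from database $m$ to database $m-1$. The quality gap between the two shrinks at rate $a_{m-1}+a_m$. Each unit of lost gap sends a mass $h_m/\Delta_m$ across the same boundary in the next slot. The following condition says that this loop does not amplify the original move.

\begin{definition}
A market equilibrium is \emph{separated} if
\begin{equation}\label{eq:sep}
\Delta_m\ge h_m\,(a_{m-1}+a_m),\qquad m=2,\dots,k .
\end{equation}
In particular, an equilibrium with at most one active database is separated.
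\end{definition}

\begin{theorem}[Convergence and Selection]\label{th:conv}
Under Assumptions \ref{as:g}--\ref{as:p}, for any number of databases:
\begin{itemize}
\item[(a)] Every trajectory converges to a market equilibrium.
\item[(b)] Every stable equilibrium is separated.
\item[(c)] The initial states whose limit is not separated form a set of Lebesgue measure zero in $\mathcal X$.
\end{itemize}
\end{theorem}

Each statement below about separated equilibria therefore applies to all stable equilibria, and to the outcome from almost every initial state.

\subsection{Stage II: Market Structure}

Concavity lets us remove $g$ from \eqref{eq:sep}. The next theorem shows that the resulting condition is exact.

\begin{theorem}[Stable Market Shares]\label{th:char}
Fix $F$, integers $M\ge k\ge2$, and numbers $0<x_1<\dots<x_{k+1}\le1$. Put $\eta_m=x_{m+1}-x_m$. The following are equivalent.
\begin{itemize}
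\item[(i)] The $x_m$ are the boundaries of an asymptotically stable equilibrium for some $g$, $S$, $c$, and prices satisfying Assumptions \ref{as:g} and \ref{as:p}.
\item[(ii)] They are the boundaries of a separated equilibrium for some such $g$, $S$, $c$, and prices.
\item[(iii)] They satisfy
\begin{equation}\label{eq:ladder}
\eta_m-\eta_{m-1}>h(x_m),\qquad m=2,\dots,k .
\end{equation}
\end{itemize}
\end{theorem}

For uniform valuations, \eqref{eq:ladder} reads $x_{m+1}>3x_m-x_{m-1}$. With equality, this is the recursion for every second Fibonacci number. We write $\Fib_0=0$, $\Fib_1=1$, and so on.

For regular valuations, the extremal recursion is quadratic. Let $\psi(y)=3y-y^2$ and $\Lambda_1\equiv0$. For $m\ge2$ and $u\in[0,1]$, let $\Lambda_m(u)$ be the unique $y\in[0,1]$ with
\begin{equation}\label{eq:Lam}
\psi(y)-\Lambda_{m-1}(y)=u .
\end{equation}
Put $\sigma_k=1-\Lambda_k(1)$. We show in the Appendix that these numbers are well defined, non-increasing in $k$, and at least $0.52$.

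\begin{theorem}[Majority Law]\label{th:major}
Consider a separated equilibrium with $k\ge2$ active databases, and let $N=\eta_1+\dots+\eta_k$.
\begin{itemize}
\item[(a)] If $F$ is regular, then $\eta_m>\eta_1+\dots+\eta_{m-1}$ for $m=2,\dots,k$, and
\[
\eta_k/N>\sigma_k\ge0.52 .
\]
\item[(b)] If $F$ is uniform, then
\[
\frac{\eta_k}{N}>\frac{\Fib_{2k-1}}{\Fib_{2k}}>\frac{\sqrt5-1}{2}
\qquad\text{and}\qquad \Fib_{2k-1}<\frac{g(1)}{\pi_1}.
\]
\item[(c)] For every $k\geq2$, the constants $\sigma_k$ and $\Fib_{2k-1}/\Fib_{2k}$ are best possible for regular and uniform valuations, respectively, even among asymptotically stable equilibria.
\end{itemize}
\end{theorem}

By (a), under regularity the $j$ largest databases serve more than a fraction $1-2^{-j}$ of the subscribers. By (b), with uniform valuations and prices covering a cost $\kappa>0$, the number of survivors grows at most logarithmically in $g(1)/\kappa$, although entry is free.

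A natural remedy is to make the databases share their data. Suppose that for a fraction $\lambda$ of the time, every database can use the pooled data. The quality of database $m$ becomes
\begin{equation}\label{eq:pool}
(1-\lambda)\,g(\eta_m)+\lambda\, g\Big(\sum_n\eta_n\Big).
\end{equation}

\begin{proposition}[Partial Data Sharing]\label{pr:share}
For every $\lambda\in[0,1)$, every asymptotically stable equilibrium of the market with qualities \eqref{eq:pool} satisfies \eqref{eq:ladder}. Hence, if $k\ge2$, it obeys Theorem \ref{th:major}(a) and (b).
\end{proposition}

\subsection{Stage II: Competition versus Monopoly}

The followers are small, but their survival says a good deal about the leader. Indeed, \eqref{eq:sep} forces the monopolist's marginal revenue \eqref{eq:mr} to be negative at the leader's share.

\begin{theorem}[Coexistence versus Monopoly]\label{th:mono}
Let $F$ be regular. Consider a separated equilibrium with $k\ge2$ and $\pi_1\ge\kappa$. Let $s^*$ be any monopoly share for the population of non-sensing WSDs, that is, for $\bar x=x_{k+1}$. Then
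\[
\eta_k>s^*\qquad\text{and}\qquad \pi_k<P(s^*).
\]
Compared with that monopoly, every WSD in this population is at least as well off, the welfare generated by this population is strictly higher, and aggregate profit is strictly lower.
\end{theorem}

When $c\ge S$, the comparison is with the ordinary monopoly over all WSDs. In that case, stable coexistence always leaves the leader with more data than the monopolist would collect. Moreover, even a cartel cannot keep two databases stably active while one of them charges the monopoly price or more.

The restriction to non-sensing WSDs is needed. Take uniform valuations, $\kappa=0$, and boundaries $(0.29,0.30,0.62)$. The construction in Appendix \ref{ap:char} makes these stable with $S=2$, with $g$ arbitrarily close to $1$, and with $c$ arbitrarily close to $0.91$. A monopolist that can also attract sensing WSDs faces a demand close to $0.91-2\pi$. It chooses a share close to $0.455$, which exceeds $\eta_2=0.32$.

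\subsection{Stage I: Price Competition}

In the \emph{market share game}, each database chooses its share, and prices are recovered from \eqref{eq:inv}. When $c\ge S$, the boundaries are $x_m=1-\sum_{n\ge m}\eta_n$. Games of this kind are used in \cite{LGH} to compute prices and in \cite{EF} to predict market structure.

\begin{proposition}[Market Share Game and Aggregate Profit]\label{pr:mscg}
Let $F$ be uniform.
\begin{itemize}
\item[(a)] If $c\ge S$, no separated equilibrium with $k\ge2$ is a Nash equilibrium of the market share game.
\item[(b)] For any $c$, consider any market equilibrium with $k\ge2$ and $\pi_k\ge\kappa$. Remove every database except the leader, keep its price, and restart the dynamics from its current share. In every later slot, the leader earns strictly more than the $k$ databases earned together.
\end{itemize}
\end{proposition}

The simulations in \cite{LGH} report that aggregate revenue peaks at two databases. By (b), such a peak cannot occur among market equilibria with a common curve and a common cost, if the single database picks its most profitable equilibrium. By (a), choosing shares and choosing prices are not interchangeable once stability is required. We therefore work with prices directly.

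\begin{definition}
A \emph{price equilibrium} consists of prices and a separated market equilibrium, such that no database can raise its limiting profit by changing its own price (within Assumption \ref{as:p}) when the dynamics restart from that market equilibrium.
\end{definition}

\begin{theorem}[Efficiency]\label{th:poa}
Let $F$ be regular, $c\ge S$, and $\kappa=0$. Let $s^*$ be the monopoly share for $\bar x=1$. In every price equilibrium with $k\ge1$, we have $\eta_k\ge s^*$ and $\pi_k\le P(s^*)$, and welfare is at least the monopoly welfare. If $F$ is uniform, welfare is at least $16/27$ of its maximum over all assignments of WSDs to services. For every $M$, equality is attained with $g(\eta)=\eta$.
\end{theorem}

\section{Numerical Results}\label{sec:num}

Table \ref{tab:b} evaluates the bounds. The first two rows are the sharp constants of Theorem \ref{th:major}.

The third row covers the curves $\alpha+(\beta-\alpha)\eta^\gamma$ of \cite{LGH}, whose derivative is convex. For convex $g'$, the trapezoid inequality gives $\Delta_m\le(\eta_m-\eta_{m-1})(a_{m-1}+a_m)/2$. Hence \eqref{eq:sep} implies $\eta_m-\eta_{m-1}\ge2h_m$. For uniform valuations, the proof of Theorem \ref{th:major}(b) then applies with $4y$ in place of $3y$ and with weak inequalities. It gives $\eta_k/N\ge\sqrt3-1$. So for this family, the leader holds at least $73\%$ of the subscribers in every stable equilibrium.

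\begin{table}[h]
\centering
\caption{Lower bounds on the leader's fraction of subscribers (rounded)}\label{tab:b}
\begin{tabular}{|l|c|c|c|c|}
\hline
 & $k=2$ & $k=3$ & $k=4$ & $k\to\infty$\\ \hline
Regular $F$ & 0.618 & 0.544 & 0.529 & 0.526\\ \hline
Uniform $F$ & 0.667 & 0.625 & 0.619 & 0.618\\ \hline
Uniform $F$, convex $g'$ & 0.750 & 0.733 & 0.732 & 0.732\\ \hline
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:con}

When databases learn along the same concave curve and demand is regular, stability alone gives one database a majority of the subscribers. Diminishing returns to data do not change this. Such concentration is compatible with effective competition: if a rival survives at a price covering its cost, the leader is larger and cheaper than a monopolist over the non-sensing WSDs.

The proofs use the common quality curve and the one-dimensional valuations. It remains open how the bounds weaken under different curves or brand preferences, and when Stage I has a pure price equilibrium with several active databases.

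\appendix

\subsection{Properties of the Dynamics}

Let $e$ denote the cheapest of all $M$ databases. We use three facts.

\emph{(P1)} WSDs with $\theta<\min\{\pi_e/g(1),\,c/S\}$ always choose the basic service. So from slot $1$ on, the total share of the databases is at most some $\bar\eta\in(0,1)$. On $(0,\bar\eta]$ we have $g'\ge\mu$, where $\mu=g'(\bar\eta)>0$.

\emph{(P2)} If $m\ne e$ and $g(\eta_m)-g(0)<\pi_m-\pi_e$, then every WSD prefers $e$ to $m$, and $T_m(\eta)=0$. In particular, only $e$ can return after its share reaches zero.

\emph{(P3)} Let $O$ be the set of options chosen by a positive mass at a state $\eta$. Label the databases in $O$ as $1,\dots,k$ by price. Their next shares are $F(\theta_{m+1})-F(\theta_m)$. Here the $\theta_m$ are computed from the current qualities by \eqref{eq:thr}, and $\theta_{k+1}$ is held at $1$ if sensing is not in $O$. Denote this formula by $T^O$. Locally it is a $C^1$ function of $(q_1,\dots,q_k)$. Its derivative is the symmetric tridiagonal matrix $L$ with
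\begin{equation}\label{eq:L}
v^\top Lv=\sum_{m=1}^{k+1}w_m(v_m-v_{m-1})^2,\qquad v_0=v_{k+1}=0 .
\end{equation}
The weights are $w_m=h_m/\Delta_m>0$ for $m\le k$. The last weight is $w_{k+1}=h(x_{k+1})/(S-q_k)$ if sensing is in $O$, and $0$ otherwise. Thus $L$ is positive definite and irreducible, with nonpositive off-diagonal entries. All entries of the inverse of such a matrix are strictly positive \cite{BP}. The derivative of $T^O$ with respect to the shares, when these lie in $(0,1)$, is $LD$, where $D=\mathrm{diag}(g'(\eta_m))$.

\subsection{Proof for Lemma \ref{le:mono}}

\begin{proof}
With $r=1-\bar x$, we have
\[
\Pi(s)=g(s)\cdot R(r+s)\cdot\frac{s}{r+s}.
\]
Each factor is positive and concave on $(0,\bar x)$, and $g'/g$ is strictly decreasing. So $\log\Pi$ is strictly concave. Formula \eqref{eq:mr} follows from $\Theta'/\Theta=1/h$.
\end{proof}

\subsection{Proof for Theorem \ref{th:conv}(a)}

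\begin{proof}
\emph{Step 1: A Lyapunov function.} Dividing a WSD's payoffs by $\theta$ does not change its choice. Define
\[
\Phi(q)=\mathbb E\,\max\Big\{0,\ S-\frac c\theta,\ \max_m\Big(q_m-\frac{\pi_m}\theta\Big)\Big\}.
\]
This function is convex, and its gradient at $q=g(\eta)$ is $T(\eta)$, where $g$ acts on each coordinate. Let $G(s)=\int_0^sg$ and
\[
V(\eta)=\Phi(g(\eta))-\sum_m\big[\eta_mg(\eta_m)-G(\eta_m)\big].
\]
Write $\eta=\eta^t$ and $\eta'=\eta^{t+1}$, with $t\ge1$. Convexity gives $\Phi(g(\eta'))\ge\Phi(g(\eta))+\eta'\cdot(g(\eta')-g(\eta))$. With (P1), this yields
\begin{equation}\label{eq:asc}
V(\eta')-V(\eta)\ge\sum_m\big[G(\eta'_m)-G(\eta_m)-g(\eta_m)(\eta'_m-\eta_m)\big]\ge\frac\mu2\|\eta'-\eta\|^2 .
\end{equation}
Since $V$ is continuous on $\mathcal X$, the values $V(\eta^t)$ increase to a finite limit $V^*$, and the steps tend to zero. Hence the set $\Omega$ of limit points of the trajectory is compact and connected. It consists of equilibria, and $V=V^*$ on it. Suppose for contradiction that $\Omega$ has more than one point.

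\emph{Step 2: $\Omega$ contains a smooth arc.} An equilibrium with a given nonempty active set is determined by $\theta_1$, through
\begin{equation}\label{eq:shoot}
q_1=\frac{\pi_1}{\theta_1},\quad \eta_m=g^{-1}(q_m),\quad
\theta_{m+1}=\Theta(F(\theta_m)+\eta_m),\quad q_{m+1}=q_m+\frac{\pi_{m+1}-\pi_m}{\theta_{m+1}} .
\end{equation}
The recursion stops at $\eta_k$. Near any equilibrium, it defines a $C^1$ curve $\theta_1\mapsto\eta$ with $d\eta_1/d\theta_1\ne0$.

Call an equilibrium \emph{nondegenerate} if $k\ge1$ and every unused option is strictly suboptimal for all $\theta\in[0,1]$. Only finitely many equilibria are degenerate, for the following reasons.
\begin{itemize}
\item At most one equilibrium has $k=0$.
\item An inactive database $j$ has quality $g(0)\in[0,q_1)$. If it is optimal for some valuation, it is optimal at $\theta_1$, and so $\theta_1g(0)=\pi_j$. This fixes $\theta_1$, and hence fixes the equilibrium given its active set.
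\item If unused sensing is optimal for some valuation, it is optimal at $\theta=1$. Then $q_k=S-c+\pi_k$ and $x_{k+1}=1$. Running \eqref{eq:shoot} backward fixes the equilibrium given its active set.
\end{itemize}

So $\Omega$ contains a nondegenerate point $z$. Take a small closed ball around $z$ that contains no degenerate equilibrium and on which the set $O$ in (P3) is constant. All equilibria in this ball lie on the curve \eqref{eq:shoot}. Since $\Omega$ is compact, connected, and not a single point, the component of $z$ in the intersection of $\Omega$ with the ball is not a single point. On this component, $\theta_1$ therefore takes all values in an interval. Thus $\Omega$ contains a $C^1$ arc $\Gamma$ of nondegenerate equilibria. Replace $z$ by an interior point of $\Gamma$.

\emph{Step 3: The trajectory cannot drift along the arc.} Let $\mathcal Y$ be the face of $\mathcal X$ on which the databases inactive at $z$ have zero share. The map $T$ sends a neighborhood of $z$ into $\mathcal Y$, and it is $C^1$ on $\mathcal Y$ near $z$.

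At $z$, the matrix $LD-I$ is tridiagonal with nonzero entries next to the diagonal. Its kernel therefore has dimension at most one, and equals the tangent line of $\Gamma$. For $\eta\in\mathcal Y$ near $z$, let $\zeta$ be a nearest point of $\Gamma$. Then $\eta-\zeta$ is orthogonal to $\Gamma$ at $\zeta$, and
\[
T(\eta)-\eta=(LD-I)(\eta-\zeta)+o(\|\eta-\zeta\|)\qquad\text{as }\eta\to z .
\]
It follows that $\|\eta-\zeta\|\le C_1\|T(\eta)-\eta\|$ near $z$, for some constant $C_1$.

On $\mathcal Y$ we have $\partial V/\partial\eta_m=g'(\eta_m)(T_m(\eta)-\eta_m)$. This gradient is $O(\|\eta-\zeta\|)$ on the segment from $\zeta$ to $\eta$. Hence, on a neighborhood $\mathcal N$ of $z$ in $\mathcal Y$,
\begin{equation}\label{eq:loj}
V^*-V(\eta)\le C_2\|T(\eta)-\eta\|^2 .
\end{equation}

Put $\delta_t=V^*-V(\eta^t)\ge0$. By \eqref{eq:asc} and \eqref{eq:loj}, $\delta_t$ decreases geometrically while the trajectory is in $\mathcal N$. By \eqref{eq:asc}, step $t$ has length at most $\sqrt{2\delta_t/\mu}$. So a trajectory that is in $\mathcal N$ at time $t$ travels a distance $O(\sqrt{\delta_t})$ up to its first exit from $\mathcal N$.

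There are arbitrarily late times at which $\eta^t$ lies in $\mathcal Y$ and is arbitrarily close to $z$. From a suitable such time on, the trajectory never leaves $\mathcal N$ and has finite length. It therefore converges, which contradicts the assumption on $\Omega$.
\end{proof}

\subsection{Proof for Theorem \ref{th:conv}(b) and (c)}

Let $z$ be an equilibrium that violates \eqref{eq:sep} at an index $j$, and label its active databases $1,\dots,k$. For two states $\eta$ and $\tilde\eta$, define the \emph{signed differences}
\[
d_m=(-1)^m(\tilde\eta_m-\eta_m),\qquad m=1,\dots,k .
\]
If $e$ is inactive at $z$, include also $d_e=\tilde\eta_e-\eta_e$.

\begin{lemma}\label{le:order}
There is an open neighborhood $\U$ of $z$ in $\mathcal X$ with the following property. If all signed differences of two states are nonnegative and $d_j>0$, then their trajectories cannot both stay in $\U$ forever.
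\end{lemma}

\begin{proof}
Let $\U$ be the intersection of $\mathcal X$ with a small ball around $z$. On $\U$, databases $1,\dots,k$ keep their quality order and have positive demand. By (P2), no other database has demand, except possibly $e$. So $T_m=X_{m+1}-X_m$ for $m\le k$, where
\begin{align*}
X_1&=F\Big(\max\Big\{\frac{\pi_1}{g(\eta_1)},\ \frac{\pi_1-\pi_e}{g(\eta_1)-g(\eta_e)}\Big\}\Big),\\
X_m&=F\Big(\frac{\pi_m-\pi_{m-1}}{g(\eta_m)-g(\eta_{m-1})}\Big)\quad(2\le m\le k),\qquad
X_{k+1}=F\Big(\frac{c-\pi_k}{S-g(\eta_k)}\Big).
\end{align*}
Here $F=1$ on $[1,\infty]$, and the second term in the maximum is omitted if $e$ is active at $z$. If $e$ is inactive at $z$, then
\[
T_e=\Big[F\Big(\frac{\pi_1-\pi_e}{g(\eta_1)-g(\eta_e)}\Big)-F\Big(\frac{\pi_e}{g(\eta_e)}\Big)\Big]^+ .
\]

Take two states in $\U$ with nonnegative signed differences. Each $X_m$ is non-decreasing in the share of the database just below that boundary, and non-increasing in the share of the one just above it. Hence
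\[
\xi_m=(-1)^{m+1}\big(X_m(\tilde\eta)-X_m(\eta)\big)\ge0,\qquad m=1,\dots,k+1 .
\]
The signed differences in the next slot are $d'_m=\xi_m+\xi_{m+1}\ge0$. If $e$ is inactive at $z$, then also $d'_e\ge0$, because $T_e$ is non-decreasing in $\eta_e$ and non-increasing in $\eta_1$.

Let $a_{j-1}$, $a_j$, and $w_j=h_j/\Delta_j$ take their values at $z$. By assumption, we can choose $w<w_j$ with $w(a_{j-1}+a_j)>1$. The two partial derivatives of $X_j$ at $z$ are $w_ja_{j-1}$ and $-w_ja_j$. Put $Y=a_{j-1}d_{j-1}+a_jd_j$. If $\U$ is small enough, the mean value theorem gives $\xi_j\ge wY$. Since $d'_{j-1}\ge\xi_j$ and $d'_j\ge\xi_j$, the next value of $Y$ satisfies
\[
Y'\ge w(a_{j-1}+a_j)\,Y .
\]
If both trajectories stayed in $\U$, then $Y$ would grow without bound, which is impossible.
\end{proof}

\begin{proof}[Proof of (b)]
Apply Lemma \ref{le:order} to $\eta=z$ and to the state obtained by adding $(-1)^j\varepsilon$ to $z_j$. For every small $\varepsilon>0$, this state lies in $\mathcal X$ by (P1), and its trajectory leaves $\U$. So $z$ is not stable.
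\end{proof}

\begin{proof}[Proof of (c)]
Countably many of the neighborhoods from Lemma \ref{le:order} cover all non-separated equilibria. A trajectory that converges to such an equilibrium eventually stays in one of them.

Fix one such $\U$, with its labeling. Fix also a time $n\ge1$ and sets of options $O_1,\dots,O_n$. Let $\mathcal E$ be the Borel set of interior initial states whose trajectory uses exactly the options $O_t$ in each slot $1\le t\le n$, and lies in $\U$ for all $t\ge n-1$. There are countably many such sets, and the boundary of $\mathcal X$ is null. So it suffices to show that $\mathcal E$ is null. Suppose not, and let $\eta^0\in\mathcal E$ be a Lebesgue density point of $\mathcal E$.

Let $A_t$ be the set of databases in $O_t$, and let $A_0$ be the set of all databases. Compose the formulas $T^{O_1},\dots,T^{O_t}$, using the constant quality $g(0)$ for a database that returns. This gives a $C^1$ map $\Psi_t$ from a neighborhood of $\eta^0$ to $\R^{A_t}$. On $\mathcal E$, it agrees with the state in slot $t$. Let $H_t$ be the range of its derivative at $\eta^0$.

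\emph{Claim.} Either $H_t=\R^{A_t}$, or else $e\in A_t$ and $H_t$ is a hyperplane with a strictly positive normal vector.

The claim holds for $t=0$. By (P2), the induction step has three cases.
\begin{itemize}
\item $A_{t+1}=A_t$. Then $H_{t+1}=LDH_t$. The full space stays full. A hyperplane with normal $\nu>0$ becomes the hyperplane with normal $L^{-1}D^{-1}\nu$, which is strictly positive by (P3).
\item $A_{t+1}\subsetneq A_t$. A hyperplane whose normal has no zero entry projects onto every proper coordinate subspace. So $H_t$ projects onto $\R^{A_{t+1}}$. Since $LD$ is invertible, $H_{t+1}$ is the full space.
\item $A_{t+1}\setminus A_t=\{e\}$. Then $H_t$ is the full space, and $H_{t+1}=L\{v:v_e=0\}$. Its normal is the column of $L^{-1}$ indexed by $e$, which is strictly positive.
\end{itemize}
This proves the claim.

Since $\eta^{n-1}\in\U$, the set $A_n$ is $\{1,\dots,k\}$, possibly together with $e$. Consider the open cone of vectors in $\R^{A_n}$ whose signed coordinates are all positive. As $k\ge2$, its sign pattern contains both signs. So the cone meets every hyperplane with a strictly positive normal, and by the claim it meets $H_n$.

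Consequently, there is a nonempty open cone $\mathcal C\subset\R^M$ such that $\Psi_n(\eta^0+u)-\Psi_n(\eta^0)$ has this sign pattern for all small $u\in\mathcal C$. Since $\eta^0$ is a density point, some such $\eta^0+u$ belongs to $\mathcal E$. In slot $n$, the two trajectories have nonnegative signed differences and $d_j>0$. (If $e\notin A_n$, then $d_e=0$.) Both stay in $\U$ forever, which contradicts Lemma \ref{le:order}.
\end{proof}

\subsection{Proof for Theorem \ref{th:char}}\label{ap:char}

\begin{proof}
Theorem \ref{th:conv}(b) shows that (i) implies (ii). Assume (ii). By \eqref{eq:sep} and concavity,
\[
h_ma_{m-1}<\Delta_m\le a_{m-1}(\eta_m-\eta_{m-1}),
\]
which gives (iii).

Assume (iii). Choose $\tau\in(0,1)$ such that
\[
\rho_m=\frac{h(x_m)}{\tau(\eta_m-\eta_{m-1})}<1,\qquad m=2,\dots,k .
\]
For $0<\varepsilon<\tau$, define $g$ by $g(0)=1$ and the following continuous non-increasing derivative. It equals $\varepsilon$ on $[0,\eta_1]$ and $\varepsilon^k$ on $[\eta_k,1]$. On $[\eta_{m-1},\eta_m]$, it falls from $\varepsilon^{m-1}$ to $\varepsilon^m$ and has mean $\tau\varepsilon^{m-1}$. Then
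\[
a_m=\varepsilon^m\quad(m\ge1),\qquad \Delta_m=\tau\varepsilon^{m-1}(\eta_m-\eta_{m-1})\quad(m\ge2).
\]

Set $S=2$ and $\theta_m=\Theta(x_m)$, and define $\pi_1,\dots,\pi_k$ by \eqref{eq:inv}. Give the other databases distinct prices above $2$. Put $c=\pi_k+\theta_{k+1}(S-q_k)$ if $x_{k+1}<1$, and $c=3$ otherwise. The payoff lines of the options in use have increasing slopes, and consecutive lines cross at the $\theta_m$. So we obtain an equilibrium with the given boundaries, and every unused option is strictly suboptimal.

Near this equilibrium, the inactive shares vanish after one slot. The remaining dynamics have Jacobian $LD$, which is similar to the positive definite matrix $D^{1/2}LD^{1/2}$. For $2\le m\le k$ we have $w_ma_{m-1}=\rho_m$. Both $w_1a_1$ and $w_{k+1}a_k$ are $O(\varepsilon)$. By \eqref{eq:L}, the quadratic form of $D^{1/2}LD^{1/2}$ is
\[
\sum_{m=2}^k\rho_m\big(\sqrt\varepsilon\,u_m-u_{m-1}\big)^2+O(\varepsilon)\|u\|^2 .
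\]
As $\varepsilon\to0$, its largest eigenvalue tends to $\max_m\rho_m<1$. So for small $\varepsilon$ the equilibrium is asymptotically stable, which is (i).
\end{proof}

\subsection{Proof for Theorem \ref{th:major}}

\begin{proof}
\emph{The functions $\Lambda_m$.} We show by induction that $\Lambda_m$ is well defined, non-decreasing, and $1$-Lipschitz, with $0\le\Lambda_m(u)\le u/2$. Assume this for $m-1$. We have $\psi'>1$ on $[0,1)$ and $\psi'\ge2$ on $[0,1/2]$. So $\psi-\Lambda_{m-1}$ is strictly increasing on $[0,1]$, and its difference quotients on $[0,1/2]$ are at least $1$. It vanishes at $0$, and at $u/2$ it is at least $\frac32u-\frac14u^2-\frac14u\ge u$. This proves the assertions for $m$.

Induction in \eqref{eq:Lam} also gives $\Lambda_m\ge\Lambda_{m-1}$, so $\sigma_k$ is non-increasing. Next, $y=\Lambda_m(0.48)$ satisfies $2.5y-y^2\le0.48$, so $y\le0.2096$. Since $\psi(0.48)=1.2096$, we get $\psi(0.48)-\Lambda_m(0.48)\ge1$. Hence $\Lambda_{m+1}(1)\le0.48$, and $\sigma_k\ge0.52$.

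\emph{(a)} Fix $x\in(0,1)$, and put $u=1-x$ and $\theta=\Theta(x)$. We have $R'(u)=\theta(1-u/h(x))$. By concavity,
\[
0=R(1)\le R(u)+(1-u)R'(u)=\theta\Big(1-\frac{x(1-x)}{h(x)}\Big).
\]
So $h(x)\ge x(1-x)$.

Put $y_m=(x_m-x_1)/N$, so that $y_1=0$ and $y_{k+1}=1$. The function $(b,b')\mapsto bb'/(b+b')$ increases in both arguments. Since $x_m\ge Ny_m$ and $1-x_m\ge N(1-y_m)$, it follows that $x_m(1-x_m)\ge Ny_m(1-y_m)$. Thus \eqref{eq:ladder} gives
\begin{equation}\label{eq:y}
y_{m+1}+y_{m-1}>\psi(y_m),\qquad m=2,\dots,k .
\end{equation}
We have $y_1=\Lambda_1(y_2)$. If $y_{m-1}\le\Lambda_{m-1}(y_m)$, then \eqref{eq:y} gives $y_{m+1}>\psi(y_m)-\Lambda_{m-1}(y_m)$. By induction,
\[
y_m<\Lambda_m(y_{m+1})\le y_{m+1}/2,\qquad m=2,\dots,k .
\]
The inequality $y_m<y_{m+1}/2$ says that $\eta_m>\eta_1+\dots+\eta_{m-1}$. For $m=k$ we get $\eta_k/N=1-y_k>\sigma_k$.

\emph{(b)} Now $h(x_m)=x_m\ge Ny_m$, so \eqref{eq:y} holds with $\psi(y)=3y$. For this $\psi$, the solution of \eqref{eq:Lam} is $\Lambda_m(u)=u\,\Fib_{2m-2}/\Fib_{2m}$. The same induction gives $\eta_k/N>\Fib_{2k-1}/\Fib_{2k}$. These ratios decrease to $(\sqrt5-1)/2$.

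For the second inequality, start from $\eta_1>0$ and $x_2>x_1$. The relations $\eta_m>\eta_{m-1}+x_m$ and $x_{m+1}=x_m+\eta_m$ give, by induction,
\[
\eta_m>\Fib_{2m-2}\,x_1,\qquad x_{m+1}>\Fib_{2m-1}\,x_1 .
\]
It remains to note that $x_{k+1}\le1$ and $x_1\ge\pi_1/g(1)$.

\emph{(c)} For either choice of $\psi$, put $y_{k+1}=1$ and $y_m=\Lambda_m(y_{m+1})$ for $m=k,\dots,1$. Then $0=y_1<y_2<\dots<y_k\le1/2$, and \eqref{eq:y} holds with equality. For small $\delta>0$, set
\[
x_1=\delta,\qquad x_m=y_m-\delta\quad(2\le m\le k),\qquad x_{k+1}=1 .
\]
Since $\psi'>2$ on $[0,1/2)$, we get $x_{m+1}+x_{m-1}>\psi(x_m)$ for $m=2,\dots,k$.

For $\psi(y)=3y$, this is \eqref{eq:ladder} for the uniform distribution. For $\psi(y)=3y-y^2$, use the distribution with $\Theta(x)=\varepsilon x/(1+\varepsilon-x)$. It satisfies Assumption \ref{as:F}. It is regular, because
\[
R(u)=\varepsilon\Big(1+\varepsilon-u-\frac{\varepsilon(1+\varepsilon)}{u+\varepsilon}\Big)
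\]
is concave. It has $h(x)=x\,(1-x/(1+\varepsilon))$, so \eqref{eq:ladder} holds for small $\varepsilon>0$.

In both cases, Theorem \ref{th:char} gives an asymptotically stable equilibrium with these boundaries. As $\delta\to0$, its ratio $\eta_k/N$ tends to $1-\Lambda_k(1)$.
\end{proof}

\subsection{Proof for Proposition \ref{pr:share}}

\begin{proof}
The qualities \eqref{eq:pool} form the gradient of the convex function
\[
W(\eta)=(1-\lambda)\sum_mG(\eta_m)+\lambda\, G\Big(\sum_m\eta_m\Big).
\]
For an assignment $\chi$ of valuations to options, let $\eta(\chi)$ be its vector of shares. Put
\[
K(\chi)=\mathbb E\Big[\Big(S-\frac c\theta\Big)\mathbf 1\{\chi(\theta)=\text{sensing}\}-\sum_m\frac{\pi_m}\theta\,\mathbf 1\{\chi(\theta)=m\}\Big],\qquad J(\chi)=W(\eta(\chi))+K(\chi).
\]
The WSDs' best response to a state $\eta$ maximizes $\nabla W(\eta)\cdot\eta(\chi)+K(\chi)$ over $\chi$. By convexity of $W$, the value of $J$ therefore does not decrease from one slot to the next. By dominated convergence, the value of $J$ at the best response is continuous in the state.

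Take an asymptotically stable equilibrium and $2\le m\le k$. Qualities are still ordered by shares. Let $\chi_u$ be the equilibrium assignment with the boundary $x_m$ moved to $x_m+u$. For small $|u|$, the trajectory from $\eta(\chi_u)$ converges to the equilibrium. Hence $J(\chi_u)\le J(\chi_0)$. Now
\[
\frac{d}{du}J(\chi_u)=(1-\lambda)\big[g(\eta_{m-1}+u)-g(\eta_m-u)\big]+\frac{\pi_m-\pi_{m-1}}{\Theta(x_m+u)} .
\]
This vanishes at $u=0$. So $\pi_m-\pi_{m-1}=(1-\lambda)\Theta(x_m)\Delta_m$, where still $\Delta_m=g(\eta_m)-g(\eta_{m-1})$. The second derivative at $0$ is therefore
\[
(1-\lambda)\big(a_{m-1}+a_m-\Delta_m/h_m\big),
\]
and it must be nonpositive. This is \eqref{eq:sep}, which gives \eqref{eq:ladder} as in Appendix \ref{ap:char}. The proofs of Theorem \ref{th:major}(a) and (b) use only \eqref{eq:ladder} and, for uniform valuations, $x_1\ge\pi_1/g(1)$. The latter still holds because all qualities are at most $g(1)$.
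\end{proof}

\subsection{Proof for Theorem \ref{th:mono}}

\begin{proof}
We have $\Delta_k\le q_k$, and concavity gives $\Delta_k<a_{k-1}\eta_k$. By \eqref{eq:sep},
\begin{equation}\label{eq:key}
\frac1{h_k}\ge\frac{a_{k-1}}{\Delta_k}+\frac{a_k}{\Delta_k}>\frac1{\eta_k}+\frac{a_k}{q_k}.
\end{equation}
Since $\bar x-\eta_k=x_k$, Lemma \ref{le:mono} shows that $\Pi'<0$ on $[\eta_k,\bar x)$. No point of $[\eta_k,\bar x]$ can then maximize $\Pi(s)-\kappa s$. So $s^*<\eta_k$.

By \eqref{eq:inv}, $\pi_k\le\theta_kq_k=P(\eta_k)$. Hence
\[
(P(s^*)-\kappa)s^*>(P(\eta_k)-\kappa)\eta_k\ge(\pi_k-\kappa)\eta_k\ge0 .
\]
This gives $s^*>0$ and, since $s^*<\eta_k$, also $P(s^*)>\pi_k$.

The leader thus offers higher quality at a lower price than the monopolist, so no WSD is worse off. Each of the monopolist's customers subscribes to the leader and receives strictly higher quality. Any other subscriber, of a database $m$, contributes $\theta q_m-\kappa\ge\pi_m-\kappa\ge0$ to welfare. So welfare is strictly higher.

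Finally, put $s_j=x_{k+1}-x_j$, so that $\eta_k\le s_j\le s_1$ and $q_k\le g(s_j)$. By \eqref{eq:inv}, aggregate profit equals
\begin{equation}\label{eq:agg}
\sum_{j=1}^k\frac{\Delta_j}{q_k}\;q_k\theta_js_j-\kappa s_1 .
\end{equation}
The weights $\Delta_j/q_k$ sum to one. So \eqref{eq:agg} is at most $\max_j\,(\Pi(s_j)-\kappa s_j)$, which is less than the monopoly profit.
\end{proof}

\subsection{Proof for Proposition \ref{pr:mscg}}

\begin{proof}
(a) With the other shares fixed, \eqref{eq:inv} gives $\partial\pi_k/\partial\eta_k=\theta_ka_k-q_k$. The leader's marginal profit is therefore
\[
\pi_k-\kappa+\eta_k(\theta_ka_k-q_k)\le\eta_k\theta_kq_k\Big(\frac1{\eta_k}+\frac{a_k}{q_k}-\frac1{\theta_k}\Big).
\]
Inequality \eqref{eq:key} uses only \eqref{eq:sep} and concavity, and here $h_k=\theta_k$. So the right side is negative, and the leader gains by reducing its share.

(b) Let $\bar\theta=\pi_k/q_k=\sum_j(\Delta_j/q_k)\theta_j$, which lies in $(\theta_1,\theta_k)$. In \eqref{eq:agg} we now have $s_j=\theta_{k+1}-\theta_j$. The function $\theta\mapsto\theta(\theta_{k+1}-\theta)$ is strictly concave, and $s_1\ge\theta_{k+1}-\bar\theta$. So aggregate profit is strictly less than $(\pi_k-\kappa)(\theta_{k+1}-\bar\theta)$.

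In the first slot after the removal, the leader's share is $\theta_{k+1}-\bar\theta>\eta_k$. With a single database, the map $T$ is non-decreasing. So the share never falls afterward.
\end{proof}

\subsection{Proof for Theorem \ref{th:poa}}

\begin{proof}
For $k\ge2$, the first assertions follow from Theorem \ref{th:mono}. Let $k=1$, with share $s$ and price $\pi=P(s)$. Suppose that $s<s^*$, and let the active database cut its price slightly, to $\pi'$. Its share then increases from slot to slot. Its rivals stay inactive, since their offers are unchanged and its own offer only improves. The share converges to some $s'>s$ with $P(s')=\pi'$.

If $s'\le s^*$, the new profit is $\Pi(s')>\Pi(s)$ by Lemma \ref{le:mono}. If $s'>s^*$, the new profit exceeds $\pi's^*$, which exceeds $\pi s$ when the cut is small. Both cases contradict equilibrium. So $s\ge s^*$, and $\pi=\Pi(s)/s\le P(s^*)$. Welfare increases with the share of a single database, so it is at least the monopoly welfare.

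Now let $F$ be uniform, and write $s=s^*$. By \eqref{eq:mr},
\[
\frac{g'(s)}{g(s)}=\frac1{1-s}-\frac1s .
\]
Since $0<g'(s)\le g(s)/s$, we get $1/2<s\le2/3$. Concavity gives
\[
g(1)\le g(s)+(1-s)g'(s)=g(s)\,\frac{3s-1}{s}.
\]
Monopoly welfare is $g(s)\,s(2-s)/2$. Since $c\ge S$, the maximum welfare is $g(1)/2$. Their ratio is at least $s^2(2-s)/(3s-1)$. The derivative of this expression has the sign of $-6s^2+9s-4$, which is negative. So the ratio is at least the value at $s=2/3$, namely $16/27$.

For tightness, take $g(\eta)=\eta$ and $S=c=2$. Let one database have price $2/9$ and share $2/3$. Let the others be inactive, at any prices satisfying Assumption \ref{as:p}. This is a market equilibrium. It is asymptotically stable, because nearby the rivals have no demand and the map $s\mapsto1-2/(9s)$ has slope $1/2$ at $2/3$. The rivals have quality zero and attract nobody at any positive price. The active database already earns $\max\Pi$. So this is a price equilibrium. Its welfare is $8/27$, which is $16/27$ of the maximum $1/2$.
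\end{proof}

\end{document}
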